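# Sharp Rates in Performative Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is retrained on a sample reacting to its predictions learns from data it has distorted. Rodemann, Fischer-Abaigar, Bailie and Muandet (2026) bound the resulting excess risk when at most $m$ of $n$ units change per round. Their bound suffers from the curse of dimensionality and can grow exponentially in the number of rounds $T$. Under the same conditions, we determine the worst case. With $s=m/n$, the long-run cost of retraining is of order $s^2$, $s^2\log^2(1/s)$ or $\min\{1,s^2T^2\}$, depending on the strength of the feedback and the Wasserstein order. We prove matching lower bounds, one of which requires $m\gtrsim n^{2/3}$, and obtain exact leading constants in the main cases. When the population reacts too, we find a second threshold: a dimension-free guarantee exists if and only if the sensitivity of the transition map is below one.

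## 1 Introduction

People respond to forecasts made about them (Grunberg and Modigliani, 1954). Perdomo et al. (2020) brought this observation into machine learning as *performative prediction*, and Brown et al. (2022) allowed the response to depend on the current state of the population. Institutions, however, often hold a single sample, such as a pilot cohort, and refit on it while it responds.

Rodemann et al. (2026), henceforth RFBM, ask what can be learned from such a sample. Their Theorem 3.7 bounds the excess risk of the $T$-th model by a quantity of order

$$n^{-1/\nu}+\mathfrak C\,n^{-1/2}+s^{1/p}\,(1+\rho+\dots+\rho^{T-2}).\tag{1}$$

Here $\nu$ is the data dimension and $\mathfrak C$ is an entropy integral. The response has sensitivity $\varepsilon$ in the Wasserstein distance $W_p$, and $\rho=\varepsilon(1+L_a)$, where $L_a$ is the condition number of the loss. Their Theorem 3.10 gives a bound of the same form when the population also reacts.

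RFBM read (1) as a trade-off between changing data and learning from them. An upper bound cannot tell us how severe this trade-off is, so we study it from both sides.

### 1.1 Summary of Contributions

The table gives our rates for $T\ge2$ at confidence $1-\delta$, with $\sigma^2\asymp\log(1/\delta)/n$. Our rates are capped at a constant.

| Regime | Last term of (1) | Sample reacts (any dimension) | Population also reacts (worst dimension) |
|---|---|---|---|
| $\rho<1$, $p=1$ | $s$ | $\sigma^2+s^2$ | $\sigma^2+s^2$ |
| $\rho<1$, $p>1$ | $s^{1/p}$ | $\sigma^2+s^2\min\{T,\log(e/s)\}^2$ | $(\sigma+s)^{2/p}$ |
| $\varepsilon<1\le\rho$ | $s^{1/p}\rho^T$, or $s^{1/p}T$ if $\rho=1$ | $\sigma^2+s^2T^2$ | $(\sigma+s)^{2/p}+s^2T^2$ |
| $\varepsilon\ge1$ | $s^{1/p}\rho^T$ | $\sigma^2+s^2T^2$ | $1$ |

The upper bounds need no assumptions beyond those of RFBM. Each has a matching lower bound under the side condition (S) of Section 3.1.

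The term $\sigma^2$, and the fact that strong convexity squares a perturbation, are classical. Our contributions are the following:

- We determine how far retraining can move a sample, including a logarithmic factor that appears for $p>1$ and its exact constant.
- We construct fixed transition maps that attain the bounds.
- We show that, for $\varepsilon<1$, a sample that barely reacts must be Wasserstein-close to its population in every dimension. For $\varepsilon\ge1$, no dimension-free guarantee is possible.

### 1.2 Running Examples

**(A) Treating the worst-off.** In each round, an agency gives a fully effective training to the $m$ clients with the poorest outcomes. This policy turns out to be an exact worst case for $\varepsilon\ge1$.

**(B) A ladder of grades.** A lender sorts customers into many grades, and in each round $m$ customers jump from the bottom to the top. The same histogram would result if $m$ customers in every grade moved up by one. For $p>1$, this makes the change look small in $W_p$, although the mean moves at full speed. This mechanism produces the logarithmic factor.

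## 2 Generalization Under Performativity

Data lie in a compact set $\mathcal Z\subset\mathbb R^\nu$ of diameter at most $D$. Parameters lie in a compact convex subset $\Theta$ of a Euclidean space. For a loss $\ell$ and a distribution $d$ on $\mathcal Z$, write

$$\mathscr R(d,\theta)=\mathbb E_{Z\sim d}\,\ell(Z,\theta),\qquad G(d)=\arg\min_{\theta\in\Theta}\mathscr R(d,\theta),\qquad \mathcal E(d,\theta)=\mathscr R(d,\theta)-\mathscr R(d,G(d)).$$

Let $\hat d_0$ be the empirical distribution of $n$ independent draws from $d_0$. Given an unknown transition map $\mathrm{Tr}$, repeated empirical risk minimization produces

$$\hat\theta_t=G(\hat d_{t-1}),\qquad \hat d_t=\mathrm{Tr}(\hat d_{t-1},\hat\theta_t),\qquad t\ge1.$$

As in RFBM, the number of units changing in round $t$ is $m_t=n\,\mathrm{TV}(\hat d_{t-1},\hat d_t)$, where $\mathrm{TV}(d,d')=\sup_A|d(A)-d'(A)|$. For $m\in\{1,\dots,n\}$, put $s=m/n$ and let $E_{m,T}$ be the event that $m_1,\dots,m_T\le m$.

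We address the first three research questions of RFBM.

- **RQ1.** How large is the excess risk $\mathcal E_1=\mathcal E(d_0,\hat\theta_T)$?
- **RQ2.** How large is the performative excess risk $\mathcal E_2=\mathcal E(d^+,\hat\theta_T)$, where $d^+=\mathrm{Tr}(d_0,\hat\theta_T)$?
- **RQ3.** How much excess risk accumulates if retraining then continues on the population?

## 3 Sharp Generalization Bounds

We assume the conditions of RFBM throughout and allow any $p\in[1,\infty)$.

**Condition 1.** The loss is $\gamma$-strongly convex in $\theta$.

**Condition 2.** For some $\varepsilon>0$ and all arguments, $W_p(\mathrm{Tr}(d,\theta),\mathrm{Tr}(d',\theta'))\le\varepsilon W_p(d,d')+\varepsilon\|\theta-\theta'\|$.

**Condition 3.** The loss is Lipschitz in $z$, and $\nabla_\theta\ell$ is $\kappa$-Lipschitz in each of $z$ and $\theta$.

We take $\kappa\ge\gamma$, which is automatic unless $\Theta$ is a point, and set

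$$L_a=\frac\kappa\gamma,\qquad \rho=\varepsilon(1+L_a),\qquad K=\frac{\kappa^2D^2}{2\gamma},\qquad \sigma=\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{2n}}.$$

**Definition 1 (Best Possible Bound).** For $i=1,2$, let $\mathsf B_i$ be the infimum of all $B\ge0$ such that $\mathbb P(E_{m,T}\cap\{\mathcal E_i>B\})\le\delta$ for every instance $(\mathcal Z,\Theta,\ell,\mathrm{Tr},d_0)$ with the given $\gamma,\kappa,\varepsilon,p,D,\nu$. We write $\nu=\infty$ when all finite dimensions are allowed.

The sensitivity condition propagates $W_p$, whereas the fitted model responds to $W_1$. The following quantity keeps track of both.

**Definition 2 (Effective Horizon).** Let $a_1=s^{1/p-1}$ and $a_{t+1}=\varepsilon a_t+\varepsilon L_a\min\{1,a_t\}$. Put

$$H_T=\sum_{t=1}^T\min\{1,a_t\},\qquad u_T=\min\{1,sH_T\}.$$

For $\rho<1$, also put $\Lambda=(1-1/p)\log(1/s)/\log(1/\varepsilon)$.

**Lemma 1 (Drift of a Retraining Trajectory).** Suppose that $\mu_t=\mathrm{Tr}(\mu_{t-1},G(\mu_{t-1}))$ and $\mathrm{TV}(\mu_{t-1},\mu_t)\le s$ for $1\le t\le T$. Then $W_1(\mu_{t-1},\mu_t)\le Ds\min\{1,a_t\}$, and $W_1(\mu_i,\mu_j)\le Du_T$ for $0\le i,j\le T$. Moreover:

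1. If $\rho\ge1$, then $H_T=T$.
2. If $\rho<1$ and $p=1$, then $H_T=(1-\rho^T)/(1-\rho)$.
3. If $\rho<1$, then $\min\{T,\max\{1,\Lambda\}\}\le H_T\le\min\{T,\Lambda+3/(1-\rho)\}$.

Since $a_{t+1}\le\rho a_t$, the drift $u_{T-1}$ never exceeds the last term of (1). A standard perturbation argument turns drift into risk.

**Lemma 2 (From Drift to Risk).** Let $g=\|\nabla\mathscr R(d,G(d))-\nabla\mathscr R(d',G(d))\|$. Then $g\le\kappa W_1(d,d')$, $\|G(d)-G(d')\|\le g/\gamma$, and

$$\mathcal E(d,G(d'))\le\frac1{2\gamma}\min\{L_ag^2,\ \kappa^2W_1(d,d')^2\}.$$

All proofs are in the appendix.

### 3.1 RQ1: Sharp Rates Under Sample Performativity

**Theorem 1 (Excess Risk Bound, RQ1).** With probability at least $1-\delta$, simultaneously for all $m$ and $T$ for which $E_{m,T}$ occurs,

$$\mathcal E_1\le K\min\Big\{1,\ L_a(\sigma+u_{T-1})^2,\ \big(W_1(d_0,\hat d_0)/D+u_{T-1}\big)^2\Big\}.$$

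The middle expression involves neither the dimension nor an entropy integral. The next theorem shows that $u_{T-1}$ cannot be improved. Let $J=\lceil1/(1-\rho)\rceil$ if $\rho<1$, and $J=1$ otherwise.

**Theorem 2 (Lower Bounds, RQ1).** For every $\nu\ge1$ and $\delta<1/4$, we have $\mathsf B_1\ge\lambda^2Ku_{T-1}^2$ with

- (a) $\lambda=1$, if $\varepsilon\ge1$, or if $p=1$ and $\rho\ge1$;
- (b) $\lambda=1-1/m$, if $p=1$;
- (c) $\lambda=(1-\rho)/280$, if $\rho<1$ and $m\ge\max\{16,n^{1/3}\}$;
- (d) $\lambda=1/500$, if $m^3\ge80Jn^2$.

In addition:

- (e) If $n\ge16$ and $\delta\le e^{-26}\min\{1,m^2/n\}$, then $\mathsf B_1\ge\frac K{64}\min\{1,\log(1/\delta)/n\}$.

The transition maps in the proof are fixed before the sample is drawn, and every $\hat d_t$ consists of $n$ whole units. To state the resulting rates, we collect the side conditions:

$$n\ge16,\qquad \delta\le e^{-26}\min\{1,m^2/n\},\qquad m^3\ge80n^2\ \text{ in the case } p>1,\ \varepsilon<1\le\rho.\tag{S}$$

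The restriction on $\delta$ is used only to match the sampling term.

**Corollary 1 (Worst-Case Rate).** Under (S), in every dimension and with constants depending only on $\gamma,\kappa,\varepsilon,p,D$,

$$\mathsf B_1\asymp\min\Big\{1,\ \frac{\log(1/\delta)}n+\Big(\frac{m\tau}n\Big)^2\Big\},\qquad
\tau=\begin{cases}\min\{T-1,1\},&\rho<1,\ p=1,\\ \min\{T-1,\log(en/m)\},&\rho<1,\ p>1,\\ T-1,&\rho\ge1.\end{cases}$$

For large samples, we can also identify the constants.

**Theorem 3 (Exact Constants).** Fix $\nu<\infty$, $\delta<1/4$, $T\ge2$ and a rational $s\in(0,1]$. Let $n\to\infty$ with $m=sn$. Every limit point of $\mathsf B_1$ lies in $[500^{-2}Ku_{T-1}^2,\ Ku_{T-1}^2]$. Moreover:

1. If $p=1$ or $\varepsilon\ge1$, then $\mathsf B_1\to Ku_{T-1}^2$.
2. If $p>1$ and $\rho<1$, every limit point equals
$$(1+o(1))\,\frac{\kappa^2D^2}{2\gamma}\,s^2\min\Big\{T-1,\ \frac{(1-1/p)\log(1/s)}{\log(1/\varepsilon)}\Big\}^2,$$
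where $o(1)\to0$ as $s\to0$, uniformly in $T$.

### 3.2 RQ2: Sharp Rates Under Full Performativity

To handle $d^+$, RFBM treat $m/n$ as an estimate of the population's response rate (their Lemma 3.9). This is an additional modelling assumption. Theorem 5(c) below shows that Conditions 1–3 allow the population to move while no sampled unit does. The next lemma replaces that assumption when $\varepsilon<1$.

**Lemma 3 (A Sample That Barely Reacts Is Representative).** Let $\varepsilon<1$, fix $m$, and put

$$\beta=\frac{2(s^{1/p}+\varepsilon L_a\sigma)}{1-\varepsilon}+\sigma^{1/p}.$$

Then, in every dimension, $\mathbb P\big(m_1\le m,\ W_p(d_0,\hat d_0)>D\beta\big)\le2\delta$.

**Theorem 4 (Performative Excess Risk Bound, RQ2).** Fix $m$ and $T$. On $E_{m,T}$,

$$\mathcal E_2\le K\min\Big\{1,\ \big(\varepsilon W_p(d_0,\hat d_0)/D+(1+\varepsilon L_a)u_T\big)^2\Big\}.\tag{2}$$

If $\varepsilon<1$, then $W_p(d_0,\hat d_0)/D$ may be replaced by $\beta$ outside an event of probability at most $2\delta$. For any $\varepsilon$, outside an event of probability at most $\delta$, we also have on $E_{m,T}$

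$$\mathcal E_2\le KL_a\big(\sigma+u_{T-1}+3L_a\,\mathrm{TV}(d_0,d^+)\big)^2.\tag{3}$$

If the population's response rate is $O(s)$, as RFBM suppose, then (3) is of order $\sigma^2+u_T^2$. Without such knowledge, (2) gives the correct dimension-free rate.

**Theorem 5 (The Threshold $\varepsilon=1$, RQ2).**

- (a) Let $\varepsilon<1$ and $\nu=\infty$. Under (S), with constants as in Corollary 1,
$$\mathsf B_2\asymp\min\big\{1,\ (\sigma+s)^{2/p}+s^2T^2\,\mathbf 1\{\rho\ge1\}\big\}.$$
- (b) Let $\varepsilon\ge1$ and $\nu=\infty$. Then $\mathsf B_2\ge K/4$ for all $n,m,T$ and all $\delta<1$.
- (c) Let $\varepsilon>1$ and $\nu<\infty$. There are two instances, differing only in $\mathrm{Tr}$, in which no sampled unit ever changes. For every estimator $\tilde\theta$, on one of the two instances and with probability at least $1/2$,
$$\mathcal E\big(\mathrm{Tr}(d_0,\tilde\theta),\tilde\theta\big)\ge\frac{K\min\{1,\varepsilon-1\}^2}{256\,\nu}\;n^{-2/\nu}.$$

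For $\nu>2p$, Fournier and Guillin (2015, Theorem 2) give $\mathbb P(W_p(d_0,\hat d_0)>x)\le C_ae^{-C_bnx^\nu}$, with constants depending only on $p,\nu,D$. Hence (2) is of order $n^{-2/\nu}+u_T^2$ at fixed confidence. Part (c) shows that no learning rule improves the exponent $2/\nu$ when $\varepsilon>1$.

### 3.3 RQ3: Cumulative Performative Excess Risk

After deployment, let $\pi_0=d^+$ and $\pi_t=\mathrm{Tr}(\pi_{t-1},G(\pi_{t-1}))$.

**Corollary 2.** If $\mathrm{TV}(\pi_{t-1},\pi_t)\le s$ for $1\le t\le M$, then

$$\mathcal E_2+\sum_{t=1}^M\mathcal E(\pi_t,G(\pi_{t-1}))\le\mathcal E_2+Ks^2H_M.$$

The corresponding term in Theorem 3.16 of RFBM, which also assumes a bounded population response rate, is of order $Ms^{1/p}$. Ours stays bounded as $M\to\infty$ whenever $\rho<1$.

**Key takeaways.** Two different thresholds govern performative generalization. The threshold $\rho=1$ decides whether the damage from retraining levels off or grows quadratically until it is of constant size. The threshold $\varepsilon=1$ decides whether the sample's reaction gives dimension-free information about the population's reaction.

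## 4 Illustration on the Job Seeker Cohort

RFBM study a cohort with $n=60147$, $m=1816$, $T=2$, $p=2$ and four features in $[0,1]$. We use only these summary figures. Consider

$$\ell((x,y),\theta)=\log(1+e^{\theta^\top x})-y\,\theta^\top x+\tfrac12\|\theta\|^2$$

on the unit ball. This ball contains every unconstrained risk minimizer, because $\gamma=1$ and $\|\nabla_\theta\ell(z,0)\|\le1$. The derivatives of $\nabla_\theta\ell$ in $\theta$, $x$ and $y$ have norms at most $2$, $3/2$ and $2$. We may therefore take $\kappa=5/2$ and $D=\sqrt5$.

At 95% confidence, Theorem 1 gives an excess risk below $0.057$. With the constants that RFBM report ($L_\ell=D=\sqrt5$, $L_a=2$), the performative term of their Theorem 3.7 alone is about $1.74$.

## 5 Related Work, Limitations and Outlook

**Related work.** The framework and the idea of summing Wasserstein steps come from RFBM, who build on Rodemann and Bailie (2025). Khorsandi et al. (2024) prove lower bounds on the convergence speed of retraining. Farina and Perdomo (2026) and Gao et al. (2026) study retraining with fresh data in each round. Kirev et al. (2025) treat learnability under linear performative shifts. We know of no earlier lower bounds for $\mathsf B_1$ or $\mathsf B_2$ that involve the response rate.

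For an unmodified sample, dimension-free fast rates are due to Shalev-Shwartz et al. (2009), Klochkov and Zhivotovskiy (2021), and Nguyen-Cung and Nguyen (2026). We claim no improvement on these. Work on robust learning, such as Nietert et al. (2023), takes the size of a perturbation as given. Here that size results from the dynamics.

Several of our tools are borrowed.

- Lemma 2 follows the optimality argument of Perdomo et al. (2020).
- Capping a geometric sequence before summing it is familiar from Markov chain perturbation theory (Mitrophanov, 2005).
- Lemma 3 combines the basic contraction inequality (Palais, 2007) with a conditioning argument in the style of Marton (1986).
- Theorem 5(b) uses the principle that monotone mass-preserving maps are nonexpansive in $L_1$ (Crandall and Tartar, 1980).

**Limitations and outlook.** For $p>1$ and $\varepsilon<1\le\rho$, we do not know the worst case when $m\ll n^{2/3}$. Our dimension-free finite-sample bound for RQ1 carries a factor $L_a$ that the lower bounds lack. For RQ2, we determine the dimension-free rate, but not the rate in each fixed dimension. We do not treat generalization gaps or the fourth research question of RFBM.

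## 6 Summary and Conclusion

The trade-off between changing a sample and learning from it is unavoidable for repeated retraining, and its size is the square of the response rate times the effective horizon, $(sH_{T-1})^2$. This is much smaller than (1) suggests, and it never grows exponentially. Dimension-free guarantees extend to a reacting population exactly when $\varepsilon<1$.

## Appendix: Proofs

We repeatedly use $W_1\le W_p\le D\,\mathrm{TV}^{1/p}$. The second inequality follows from a maximal coupling.

### A.1 Proof of Lemma 2

Integrating against an optimal coupling gives

$$\|\nabla\mathscr R(d,\vartheta)-\nabla\mathscr R(d',\vartheta)\|\le\kappa W_1(d,d')\quad\text{for all }\vartheta\in\Theta.\tag{4}$$

Let $\theta=G(d)$, $\theta'=G(d')$, $v=\theta'-\theta$ and $r=\|v\|$. Optimality gives $\langle\nabla\mathscr R(d,\theta),v\rangle\ge0$ and $\langle\nabla\mathscr R(d',\theta'),v\rangle\le0$. By strong convexity, the latter implies $\langle\nabla\mathscr R(d',\theta),v\rangle\le-\gamma r^2$. Hence

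$$0\le\langle\nabla\mathscr R(d,\theta),v\rangle\le gr-\gamma r^2,$$

so $r\le g/\gamma$. Smoothness now yields

$$\mathcal E(d,\theta')\le\Big(gr-\frac\gamma2r^2\Big)+\frac{\kappa-\gamma}2r^2\le\frac{g^2}{2\gamma}+\frac{(\kappa-\gamma)g^2}{2\gamma^2}=\frac{L_ag^2}{2\gamma}.$$

For the other bound, $\mathscr R(d,\cdot)-\mathscr R(d',\cdot)$ is $\kappa W_1(d,d')$-Lipschitz by (4). Also $\mathscr R(d',\theta')-\mathscr R(d',\theta)\le-\gamma r^2/2$. Thus $\mathcal E(d,\theta')\le\kappa W_1(d,d')r-\gamma r^2/2\le\kappa^2W_1(d,d')^2/(2\gamma)$. ∎

### A.2 Proof of Lemma 1

Let $w_t$ and $v_t$ be the $W_p$ and $W_1$ distances between $\mu_{t-1}$ and $\mu_t$. Then $w_1\le Dsa_1$ and $v_t\le\min\{Ds,w_t\}$. Condition 2 and Lemma 2 give $w_{t+1}\le\varepsilon w_t+\varepsilon L_av_t$. By induction, $w_t\le Dsa_t$ and $v_t\le Ds\min\{1,a_t\}$. The triangle inequality and $W_1\le D$ give the bound $Du_T$.

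If $\rho\ge1$, induction shows $a_t\ge1$ for all $t$. If $\rho<1$ and $p=1$, it shows $a_t=\rho^{t-1}$.

Now let $\rho<1$ and let $p$ be arbitrary. We have $a_t\ge\varepsilon^{t-1}a_1\ge1$ whenever $t-1\le\Lambda$, which gives the lower bound on $H_T$. Since $\varepsilon L_a<1-\varepsilon$, we also have $a_{t+1}-1\le\varepsilon(a_t-1)$, so $a_{\lceil\Lambda\rceil+1}\le2$. Using $a_{t+1}\le\rho a_t$ from that index on gives $H_T\le\lceil\Lambda\rceil+2/(1-\rho)\le\Lambda+3/(1-\rho)$. ∎

### A.3 Proof of Theorem 1

Let $\theta^*=G(d_0)$ and $\xi=\nabla\mathscr R(\hat d_0,\theta^*)-\nabla\mathscr R(d_0,\theta^*)$. For independent $Z,Z'\sim d_0$,

$$\mathbb E\|\xi\|^2=\frac1{2n}\mathbb E\|\nabla_\theta\ell(Z,\theta^*)-\nabla_\theta\ell(Z',\theta^*)\|^2\le\frac{\kappa^2D^2}{2n}.$$

Replacing one observation changes $\|\xi\|$ by at most $\kappa D/n$. McDiarmid's inequality gives $\mathbb P(\|\xi\|>\mathbb E\|\xi\|+x)\le e^{-2nx^2/(\kappa D)^2}$. So the event

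$$\Omega=\{\|\xi\|\le\kappa D\sigma\}$$

has probability at least $1-\delta$.

On $E_{m,T}$, Lemma 1 gives $W_1(\hat d_0,\hat d_{T-1})\le Du_{T-1}$. Apply Lemma 2 with $d=d_0$ and $d'=\hat d_{T-1}$. On $\Omega$, inequality (4) gives $g\le\kappa D(\sigma+u_{T-1})$. Moreover, $W_1(d,d')\le\min\{D,\ W_1(d_0,\hat d_0)+Du_{T-1}\}$. These estimates give the three bounds. ∎

### A.4 Proof of Theorem 2

All lower bounds in the paper use

$$\Theta=[0,L_a],\qquad \ell(z,\theta)=\frac\gamma2\big(\theta-L_a\,y(z)\big)^2,$$

where $y:\mathcal Z\to[0,1]$ is 1-Lipschitz. Conditions 1 and 3 hold. Writing $\bar d=\mathbb E_d\,y$, we have

$$G(d)=L_a\bar d,\qquad \mathcal E(d,\theta)=\frac{\kappa^2}{2\gamma}\big(\theta/L_a-\bar d\big)^2.\tag{5}$$

Multiplying $z$ and $\theta$ by $c$ and the loss by $c^2$ preserves the conditions and the ratio $\mathcal E/K$. We may therefore choose any convenient diameter.

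In this subsection, $\mathcal Z=[0,1]$ and $y(z)=z$. This instance embeds in every $\mathbb R^\nu$. Call the mean of $\hat d_t$ minus $\bar d_0$ the *drift at time $t$*. For (a)–(d), it suffices by (5) to find an event of probability at least $1/4$ on which all $m_t\le m$ and the drift at each time $t\ge1$ is at least $\lambda u_t$.

Put $\rho_*=\min\{1,\rho\}$ and

$$\psi(d,\theta)=\frac{\bar d+\theta}{1+L_a}-\bar d_0 .$$

Then $\psi(d,G(d))=\bar d-\bar d_0$. Any $\rho_*$-Lipschitz function of $\psi$ is $\varepsilon$-Lipschitz with respect to $W_p(d,d')+|\theta-\theta'|$.

**Construction I: Example (A), for $\varepsilon\ge1$.** Let $Q_d$ be the quantile function of $d$. Let $\mathrm{Tr}(d,\theta)$ have quantile function $Q_d(v+s)$ for $v\le1-s$, and $1$ otherwise. Since $W_p(d,d')=\|Q_d-Q_{d'}\|_{L_p}$, Condition 2 holds. Start from the point mass at $0$. Each round moves at most $m$ units to $1$, and the drift is $\min\{1,ts\}=u_t$.

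**Construction II: for $p=1$.** For $x\in[0,1]$, let $\Gamma(x)$ be the empirical distribution of the points $\min\{1,(nx-i+1)_+\}$, $i=1,\dots,n$. Its mean is $x$. Each point is nondecreasing in $x$, so $W_1(\Gamma(x),\Gamma(x'))\le|x-x'|$.

Take $d_0=\Gamma(0)$. Let $s'=s$ if $\rho\ge1$, and $s'=(m-1)/n$ otherwise. Define

$$\mathrm{Tr}(d,\theta)=\Gamma\big(\min\{1,\ s'+\rho_*\psi(d,\theta)\}\big).$$

Condition 2 holds. We have $\hat d_t=\Gamma(x_t)$, where $x_0=0$ and $x_t=\min\{1,s'+\rho_*x_{t-1}\}$. The solution is $x_t=\min\{1,s'H_t\}$, whose increments are at most $s'$.

If $\rho\ge1$, each $nx_t$ is an integer, so at most $m$ points move per round. If $\rho<1$, the same holds because an interval of length at most $m-1$ meets at most $m$ of the intervals $(i-1,i)$. Constructions I and II prove (a) and (b).

**Construction III: a sliding lattice, for $m^3\ge80Jn^2$.** This hypothesis implies $m\ge80J$. Let $k=\lceil4Jn/m\rceil\le5Jn/m$ and $h=1/(2k)$, so that $s/10\le Jh\le s$.

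Distribute $n$ units over $0,h,\dots,(k-1)h$, with counts in $\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ arranged monotonically. Let $d_0$ be the resulting distribution. The two monotone arrangements are mirror images, so we can choose one for which the sample mean is at most $\bar d_0$ with probability at least $1/2$.

For $x\in[0,1/2]$, let $\mu^x$ be the translate of $d_0$ by $x$. Since the counts are monotone, a translation by $h$ changes $\lceil n/k\rceil$ units. A translation by $jh$ with $j\le J$ therefore changes at most $m/4+J\le m/2$ units.

Let $j_1=J$, $j_{t+1}=\lfloor\rho_*j_t\rfloor$, $x_0=0$ and $x_t=h(j_1+\dots+j_t)$. Define $f(x_t)=x_{t+1}$, interpolate linearly, and extend by constants. Since $j_{t+1}\le\rho_*j_t$, the function $f$ is well defined and $\rho_*$-Lipschitz. Hence

$$\mathrm{Tr}(d,\theta)=\mu^{\min\{1/2,\ f(\psi(d,\theta))\}}$$

satisfies Condition 2.

If the sample mean is at most $\bar d_0$, then $\hat d_t=\mu^{\min\{1/2,x_t\}}$ for all $t\ge1$. Here we use that $f(x)\ge x$ on every $[0,x_t]$, so the trajectory stays at the lattice point $1/2=kh$ once it gets there.

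Bounding each count's mean absolute deviation by its standard deviation gives $\mathbb E[n\,\mathrm{TV}(\hat d_0,d_0)]\le\sqrt{kn}/2$. By Markov's inequality, with probability at least $3/4$,

$$n\,\mathrm{TV}(\hat d_0,d_0)\le2\sqrt{kn}\le2n\sqrt{5J/m}\le m/2.$$

Both events hold together with probability at least $1/4$, and then all $m_t\le m$.

If $\rho\ge1$, then $j_t=J$ for all $t$. If $\rho<1$, then $j_{t+1}\ge j_t-(1-\rho)J-1\ge j_t-2(1-\rho)J$. So $j_t\ge J/2$ as long as $t-1\le1/(4(1-\rho))$. In both cases, reading $1/0$ as $\infty$, the drift is at least

$$\min\Big\{\frac12,\ \frac s{20}\min\Big\{t,\frac1{4(1-\rho_*)}\Big\}\Big\}.\tag{6}$$

This proves (d) for $\rho\ge1$.

**Construction IV: Example (B) with a clock, for $\rho<1$.** Here $\varepsilon<1/2$, because $L_a\ge1$. A group of "clock" units takes geometrically shrinking steps. Under Condition 2, each clock step permits the next clock step together with one move of the ladder.

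Choose $\eta\in(0,1/4]$ and positive integers $b,q,k$ with

$$b\le q,\qquad 2kq\le n,\qquad b+q+2k\sqrt q\le m.\tag{7}$$

Define

$$V=\eta\Big(\frac bn\Big)^{1/p},\qquad \omega=\frac1k\Big(\frac{kq}n\Big)^{1/p},\qquad N=1+\Big\lfloor\frac{\log\max\{1,V/(4\omega)\}}{\log(1/\varepsilon)}\Big\rfloor.$$

Since $V/(4\omega)=\frac\eta4(b/q)^{1/p}k^{1-1/p}\le k$, we have $N\le1+\log_2k\le k$.

*The clock.* Let $e_1=V/2$ and $e_{t+1}=\varepsilon e_t-\omega$. For $2\le t\le N$,

$$e_t\ge\varepsilon^{t-1}\frac V2-\frac\omega{1-\varepsilon}>\varepsilon^{N-1}\frac V2-2\omega\ge0.$$

The partial sums $\phi_t=e_1+\dots+e_t$ thus satisfy $0=\phi_0<\dots<\phi_N\le V/(2(1-\varepsilon))\le V$.

*The states.* Let $z_j=\eta+(1-\eta)j/k$ for $0\le j\le k$. For $0\le t\le N$, let $\mu_t$ be the empirical distribution with

- $b$ clock units at $\eta(1-\phi_t/V)$,
- $q$ units at each of $z_1,\dots,z_{k-1}$,
- $tq$ units at $z_k=1$,
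- all remaining units at $z_0$.

There are enough units, since $b+(k-1+N)q\le2kq\le n$. Consecutive states differ in at most $b+q$ units.

For $1\le t<N$, match $\mu_t$ to $\mu_{t+1}$ as follows. Move the clock, and move $q$ units from each of $z_0,\dots,z_{k-1}$ one site to the right. The $L_p$ cost of this matching is at most

$$e_{t+1}+\omega=\varepsilon(\phi_t-\phi_{t-1}).\tag{8}$$

*The transition map.* Define a curve by $\Gamma(\phi_{t-1})=\mu_t$ for $1\le t\le N$. Between these arguments, move the units at constant speed along the matchings. Set $\Gamma=\mu_N$ on $[\phi_{N-1},\infty)$. By (8), $\Gamma$ is $\varepsilon$-Lipschitz into $W_p$.

The functional $\Phi(d)=\big(\mathbb E_d(\eta-Z)_+^p\big)^{1/p}$ is 1-Lipschitz in $W_p$ by Minkowski's inequality, and $\Phi(\mu_t)=\phi_t$. So $\mathrm{Tr}(d,\theta)=\Gamma(\Phi(d))$ satisfies Condition 2.

*The trajectory.* Take $d_0=\mu_0$. Every sample lies in $[\eta,1]$, so $\Phi(\hat d_0)=0$. It follows that $\hat d_t=\mu_{\min\{t,N\}}$ for $t\ge1$.

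The quantity $n\,\mathrm{TV}(\hat d_0,\mu_0)$ is at most the sum of the absolute deviations of the counts at $z_1,\dots,z_{k-1}$. This sum has mean at most $k\sqrt q$, so it is at most $2k\sqrt q$ with probability at least $1/2$. On that event, all $m_t\le m$ by (7). The drift at time $t\ge1$ is at least

$$(1-\eta)\frac qn\min\{t,N\}-\eta\frac bn\ \ge\ (1-2\eta)\frac qn\min\{t,N\}.\tag{9}$$

**Proof of (c).** Take $\eta=1/4$, $b=q=\lfloor m/3\rfloor\ge m/4$ and $k=\lfloor\min\{\sqrt m/4,\ 1/s\}\rfloor\ge1$. Then (7) holds, and the drift is at least $s\min\{t,N\}/8$.

Since $m^3\ge n$, we have $k\ge s^{-1/4}/8$. Hence $V/(4\omega)\ge s^{-(1-1/p)/4}/128$, and so $N\ge\Lambda/4-7$. Together with $N\ge1$, this gives $\Lambda\le32N$. Lemma 1 now yields $H_t\le35\min\{t,N\}/(1-\rho)$, which proves (c).

**Proof of (d) for $\rho<1$.** The hypothesis of (d) implies that of (c). For the given $t=T-1$, use whichever of Constructions III and IV has the larger drift $X$. If $X\ge1/2$, we are done. Otherwise Lemma 1, (6) and the proof of (c) give

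$$sH_t\le32s\min\{t,N\}+12s\min\Big\{t,\frac1{4(1-\rho)}\Big\}\le256X+240X<500X.$$

**Proof of (e).** Let $d_0$ be uniform on $\{0,1\}$, and let $S$ count the ones in the sample. Put

$$v=\min\{n,\log(1/\delta)\},\qquad j=\lceil n/2+\sqrt{nv}/8\rceil,\qquad m'=\min\{m,\lfloor\sqrt n\rfloor\}.$$

As $n\ge16$, we have $j+m'<n$. For $0<i<n$, Lemma 17.5.1 of Cover and Thomas (2006) gives $\binom ni\ge e^{n\mathrm h(i/n)}/\sqrt{8i(1-i/n)}$, where $\mathrm h$ is the binary entropy in nats. Since $\log2-\mathrm h(x)\le4(x-1/2)^2$,

$$\mathbb P(S=i)\ge(2n)^{-1/2}e^{-4(i-n/2)^2/n}.$$

For $j\le i\le j+m'$, we have $4(i-n/2)^2/n\le4(\sqrt v/8+5/4)^2\le v/8+12.5$. Therefore

$$\mathbb P(j\le S\le j+m')>e^{-13}\min\{1,m/\sqrt n\}\sqrt\delta\ge\delta.\tag{10}$$

Let $\mathrm{Tr}$ be constant, equal to the empirical distribution with $j$ ones and $n-j$ zeros. On the event in (10), all $m_t\le m$, and every $\hat d_t$ has mean at least $1/2+\sqrt{v/n}/8$. Now apply (5). ∎

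### A.5 Proofs of Corollary 1 and Theorem 3

**Corollary 1.** Lemma 1 gives $H_{T-1}\asymp\tau$, so the upper bound follows from Theorem 1. Theorem 2(e) matches the sampling term. Parts (a), (c) and (d) match the performative term, except when $\rho<1$ and $m<\max\{16,n^{1/3}\}$. In that case $s\tau\le16n^{-2/3}\log(en)=O(n^{-1/2})$, so the sampling term dominates. ∎

**Theorem 3.** For $\eta>0$, partition $\mathcal Z$ into at most $M=M(\eta,\nu)$ cells of diameter at most $\eta D$. Matching mass within cells gives $\mathbb E\,W_1(d_0,\hat d_0)\le\eta D+D\sqrt{M/n}$. So $W_1(d_0,\hat d_0)\to0$ in probability, uniformly over instances.

The last bound in Theorem 1 holds surely on $E_{m,T}$. Hence $\limsup\mathsf B_1\le Ku_{T-1}^2$. Theorem 2(d) gives the general lower bound, and parts (a) and (b) give claim 1.

For claim 2, note that $\Lambda\to\infty$ as $s\to0$. The upper bound then follows from Lemma 1. For the lower bound, fix $\eta\in(0,1/4]$ and let $s\le1/2$. Use Construction IV with

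$$b=\lfloor\eta m\rfloor,\qquad q=\lfloor(1-2\eta)m\rfloor,\qquad k=\lfloor1/(2s)\rfloor.$$

For large $n$, (7) holds and $b/q\ge\eta$. Since $k\ge1/(4s)$, we get $V/(4\omega)\ge\eta^2s^{1/p-1}/16$, and hence $N\ge\Lambda-\log_2(16/\eta^2)$. By (9), the limit inferior of the drift at time $T-1$ is at least

$$(1-2\eta)^2\Big(1-\frac{\log_2(16/\eta^2)}\Lambda\Big)\,s\min\{T-1,\Lambda\}.$$

Let $s\to0$ and then $\eta\to0$. ∎

### A.6 Proof of Lemma 3

Let $A=\Omega\cap\{m_1\le m\}$, with $\Omega$ as in Section A.3. If $\mathbb P(A)\le\delta$, then $\mathbb P(m_1\le m)\le2\delta$ and we are done. So assume $\mathbb P(A)>\delta$. It suffices to prove $W_p(d_0,\hat d_0)\le D\beta$ on $A$.

Let $\mu,\mu'$ be the empirical distributions of two samples in $A$. By Lemma 2, both $G(\mu)$ and $G(\mu')$ lie within $L_aD\sigma$ of $\theta^*$. Each of the two samples moves by at most $Ds^{1/p}$ in $W_p$ in its first round. Condition 2 and the triangle inequality give

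$$W_p(\mu,\mu')\le2Ds^{1/p}+\varepsilon W_p(\mu,\mu')+2\varepsilon L_aD\sigma.$$

Thus $W_p(\mu,\mu')\le D(\beta-\sigma^{1/p})$.

Let $\tilde d=\mathbb E[\hat d_0\mid A]$. The map $W_p^p(\mu,\cdot)$ is convex under mixtures (Villani, 2009, Theorem 4.8). Hence $W_p(\mu,\tilde d)\le D(\beta-\sigma^{1/p})$ as well.

It remains to compare $\tilde d$ with $d_0$. For a Borel set $U$ and $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

$$e^{\lambda(\tilde d(U)-d_0(U))}\le\frac{\mathbb E\,e^{\lambda(\hat d_0(U)-d_0(U))}}{\mathbb P(A)}\le\frac{e^{\lambda^2/(8n)}}\delta.$$

Optimizing over $\lambda$ yields $\mathrm{TV}(\tilde d,d_0)\le\sqrt{\log(1/\delta)/(2n)}\le\sigma$. So $W_p(\tilde d,d_0)\le D\sigma^{1/p}$, and the triangle inequality completes the proof. ∎

### A.7 Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Compare $d^+=\mathrm{Tr}(d_0,\hat\theta_T)$ with $\hat d_1=\mathrm{Tr}(\hat d_0,\hat\theta_1)$. Lemmas 1 and 2 give $\|\hat\theta_T-\hat\theta_1\|\le L_aDu_T$ and $W_1(\hat d_1,\hat d_{T-1})\le Du_T$. By Condition 2,

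$$W_1(d^+,\hat d_{T-1})\le\varepsilon W_p(d_0,\hat d_0)+(1+\varepsilon L_a)Du_T.$$

Lemma 2 gives (2), and Lemma 3 gives the version with $\beta$.

For (3), let $s^+=\mathrm{TV}(d_0,d^+)$ and $\theta^+=G(d^+)$. Then $\|\theta^+-\theta^*\|\le L_aDs^+$. On $\Omega$, smoothness gives

$$\|\nabla\mathscr R(d_0,\theta^+)-\nabla\mathscr R(\hat d_0,\theta^+)\|\le\kappa D\sigma+2\kappa L_aDs^+.$$

Apply (4) to the pairs $(d^+,d_0)$ and $(\hat d_0,\hat d_{T-1})$. This shows that Lemma 2, with $d=d^+$ and $d'=\hat d_{T-1}$, applies with $g\le\kappa D(\sigma+u_{T-1}+3L_as^+)$. ∎

**Corollary 2.** By Lemmas 1 and 2, the $t$-th summand is at most $Ks^2\min\{1,a_t\}^2\le Ks^2\min\{1,a_t\}$. Sum over $t$. ∎

### A.8 Proof of Theorem 5

**(a), upper bound.** Apply Theorem 4 with $\delta/2$ in place of $\delta$, which at most doubles $\sigma$. We may assume $\sigma\le1$, since $\mathcal E_2\le K$ always. Then $\beta=O((\sigma+s)^{1/p})$. If $\rho\ge1$, then $u_T\le sT$. If $\rho<1$, then $\Lambda\le\log_2s^{1/p-1}\le s^{1/p-1}$, so $u_T=O(s^{1/p})$.

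**(a), lower bound.** Let $\mathcal Z=[0,1]\times\{x_0,\dots,x_{2n}\}$, where the $x_i$ are at mutual distance $1$. Let $y$ be the first coordinate.

Given a set $\mathcal A$ of distributions, write $\chi(d)=\inf_{d'\in\mathcal A}W_p(d,d')$. Given $\mu\in\mathcal A$ supported on $\{y=0\}$, let $\mathrm{Tr}(d,\theta)$ be $\mu$ translated by $\min\{1,\varepsilon\chi(d)\}$ in the first coordinate. Since $\chi$ is 1-Lipschitz, Condition 2 holds.

Suppose that $d_0$ is supported on $\{y=0\}$ and that $\hat d_0\in\mathcal A$. Then $\hat d_t=\mu$ for all $t\ge1$, and $\hat\theta_T=0$. By (5),

$$\mathcal E_2=\frac{\kappa^2}{2\gamma}\min\{1,\varepsilon\chi(d_0)\}^2.$$

We use this construction for the first two terms of the rate.

*The term $s^{2/p}$.* Let $\mathcal A$ consist of all distributions with at most $n$ atoms, and let $\mu$ be the point mass at $(0,x_0)$. Let $d_0$ put mass $s/(4n)$ on each $(0,x_i)$ with $i\ge1$, and the rest on $(0,x_0)$. Then $\mathbb E\,m_1=m/2$, so $\mathbb P(E_{m,T})\ge1/2$. Every member of $\mathcal A$ gives zero mass to at least $n$ of the fibres $[0,1]\times\{x_i\}$, $i\ge1$. Hence $\chi(d_0)\ge(s/4)^{1/p}$.

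*The term $\sigma^{2/p}$.* Let $d_0$ be uniform on $(0,x_0)$ and $(0,x_1)$. Let $\mu_i$ have $i$ units at $(0,x_1)$ and $n-i$ units at $(0,x_0)$. With $j$ and $v$ as in (10), take $\mathcal A=\{\mu_j,\dots,\mu_n\}$ and $\mu=\mu_j$. By (10), the event $E_{m,T}\cap\{\hat d_0\in\mathcal A\}$ has probability above $\delta$. Moreover, $\chi(d_0)^p\ge j/n-1/2\ge\sqrt{v/n}/8$, which is of order $\min\{1,\sigma\}$.

*The term $s^2T^2$, for $\rho\ge1$.* Use Construction II if $p=1$ and Construction III if $p>1$. For $T\ge2$, the drift $X$ at time $T-1$ is at least $u_{T-1}/20$. We have $\psi(d_0,\hat\theta_T)=L_aX/(1+L_a)$, so the mean of $d^+$ exceeds $\bar d_0$ by at most $s+L_aX/(1+L_a)$. By (5),

$$\sqrt{\mathsf B_2/K}\ge\frac X{1+L_a}-s.$$

We have already shown that $s\le s^{1/p}=O(\sqrt{\mathsf B_2})$. Hence $\min\{1,sT\}\le u_{T-1}+s=O(\sqrt{\mathsf B_2})$, and this also holds for $T=1$.

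**(b).** Let $M=2Tn^2$, and let $\mathcal Z=\{z_0,\dots,z_M\}$ consist of points at mutual distance $1$. On this space $W_p=\mathrm{TV}^{1/p}$. Let $y$ be the indicator of $z_0$, and let $d_0$ be uniform on $z_1,\dots,z_M$.

Let $\mathrm{Tr}(d,\theta)$ move mass $\min\{d(z_i),1/M\}$ from each $z_i$, $i\ge1$, to $z_0$. The moved mass and the retained mass at $z_i$ are both nondecreasing in $d(z_i)$. Their absolute differences under $d$ and $d'$ therefore add up to $|d(z_i)-d'(z_i)|$. Summing over $i$ shows that $\mathrm{Tr}$ does not increase total variation, so Condition 2 holds.

The sample moves mass at most $n/M$ per round. Thus $m_t\le1$ and $\hat d_{T-1}(z_0)\le1/2$. On the other hand, $d^+$ is the point mass at $z_0$. By (5), $\mathcal E_2\ge K/4$ surely.

This is our only construction that moves fractions of units, which RFBM's definition of $m_t$ allows.

**(c).** Let $d_0$ be uniform on $\mathcal Z=[0,1]^\nu$, so that $D=\sqrt\nu$. Let $y$ be the first coordinate and $\alpha=\min\{1,\varepsilon-1\}$. Let $\chi(d)$ be the $W_p$ distance from $d$ to the distributions with at most $n$ atoms.

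Define $\mathrm{Tr}_\pm(d,\theta)$ by adding $\pm\alpha\chi(d)$ to the first coordinate of $Z\sim d$ and clipping to $[0,1]$. Both maps are $(1+\alpha)$-Lipschitz in $W_p$, so Condition 2 holds. Both fix every empirical distribution of $n$ points. An estimator therefore has the same law in the two instances.

Any $n$ cubes of half-side $r=\frac12(2n)^{-1/\nu}$ cover volume at most $1/2$. So $\chi(d_0)\ge r/2\ge n^{-1/\nu}/8$. With $x=\min\{1,\alpha\chi(d_0)\}$, the two shifted populations have means $1/2\pm\zeta$, where

$$\zeta=x-x^2/2\ge\alpha n^{-1/\nu}/16.$$

Every value of $\tilde\theta/L_a$ is at distance at least $\zeta$ from one of these means. Hence, for one choice of sign, this happens with probability at least $1/2$. The claim follows from (5) and $\kappa^2/(2\gamma)=K/\nu$. ∎
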